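# The Penalty-Based Gauss-Newton Rate Is Optimal for High-Dimensional Quadratic Constraints, Even Among Randomized First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-Newton algorithm for the $\ell_1$ exact penalty reaches an $\varepsilon$-stationary point after $O(\varepsilon^{-2})$ evaluations of the constraints and their Jacobian. We prove that no randomized method based on such evaluations improves this dimension-free bound by more than a constant factor, even if all constraints are quadratic polynomials. We give two families of hard instances, each with $O(\varepsilon^{-4})$ variables. The first consists of feasible systems of quadratic equations over a Euclidean ball or the whole space. The second has a linear objective, one bilinear constraint, and a known polytope with exponentially many vertices. It also extends a recent lower bound for non-convex quadratic programming from deterministic to randomized methods. The proofs hide a chain of rank-one tensors in Gaussian noise.

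## 1 Introduction

**Statement of the problem.** Mezghani, Tran-Dinh, Necoara and Papavasiliou [1] study the problem
$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad \Psi(x)=0,\ x\in\Omega, \tag{1}$$
where $f$ is convex and differentiable, $\Omega$ is compact and convex, and $\Psi:\mathbb R^d\to\mathbb R^n$ is smooth. We write $|\cdot|$ for the $\ell_1$-norm and $\|\cdot\|$ for the Euclidean norm. The penalized objective is $F:=f+\beta|\Psi|$. We assume that $F(x^0)-\min_\Omega F\le\Delta$ and that
$$|(\Psi'(x)-\Psi'(\hat x))v|\le L_\Psi\|x-\hat x\|\,\|v\|\qquad\forall x,\hat x\in\Omega,\ v\in\mathbb R^d. \tag{2}$$
In [1] this condition is stated in the spectral norm, but the descent lemma there needs the form (2). Since (2) is the stronger condition, our lower bounds hold under either reading.

The Gauss-Newton (GN) step and the gradient mapping are
$$V(x):=\arg\min_{y\in\Omega}\Big\{f(y)+\beta|\Psi(x)+\Psi'(x)(y-x)|+\tfrac{\beta L_\Psi}{2}\|y-x\|^2\Big\},\qquad G(x):=\beta L_\Psi(x-V(x)).$$
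By [1, Theorem 2.1], the iterates $x^{k+1}=V(x^k)$ satisfy
$$\min_{0\le k<K}\|G(x^k)\|^2\le\frac{2\beta L_\Psi\Delta}{K}. \tag{3}$$
Related guarantees appear in [2, 3, 4].

The applications in [1] are far smoother than (2) requires. The bilinear matrix inequality leads to a quadratic $\Psi$, and one of the two families of power flow constraints is quadratic. We ask whether some method can improve (3) when $\Psi$ is quadratic.

**Lower bounds for non-convex optimization.** For unconstrained problems with a Lipschitz gradient, $\Theta(\varepsilon^{-2})$ evaluations are optimal, also for randomized methods [5]. The hard functions have third derivatives that blow up as $\varepsilon\to0$, and this is unavoidable. With Lipschitz second or third derivatives, first-order methods need only $O(\varepsilon^{-7/4})$ or $\tilde O(\varepsilon^{-5/3})$ evaluations [6, 7]. Matching lower bounds are proved in [8] for deterministic methods, and in [9] for randomized methods under a Lipschitz Hessian. Lower bounds for GN-type methods on non-linear systems are studied in [11].

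The closest result is due to Hamaguchi, Marumo and Takeda [10]. They show that *deterministic* first-order methods need $\Omega(\varepsilon^{-2})$ evaluations to find an $\varepsilon$-stationary point of a quadratic function over a known polytope. To our knowledge, no bound of this order was known for randomized methods on quadratic data.

**The difficulty with quadratic data.** Lower bounds for randomized methods such as [5] use functions that are exactly flat near the origin in every undiscovered direction. A non-constant polynomial has no flat region. One generic gradient of $\langle u,x\rangle^2$ reveals the direction $u$, and $d+1$ evaluations reveal an entire quadratic map.

We keep the chain structure of [5] and replace flatness by Gaussian noise in the coefficients. Hiding a rank-one matrix in noise, and studying adaptive queries through truncated likelihood ratios, is an idea of Simchowitz, El Alaoui and Recht [12]. In their setting the overlap between the queries and the hidden vector may grow geometrically. We need it to stay small for a number of queries proportional to the length of that vector, with noise much weaker than the signal. For this we use spiked tensors of order three [13] and an adaptive version of the second moment method of [14].

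**Contributions.** Below, $c>0$ is an absolute constant.

(i) We construct feasible systems of $O(K^2)$ quadratic equations in $O(K^2)$ variables on which every randomized method, after $K$ evaluations of $(\Psi,\Psi')$, returns a point with $\|G\|^2\ge c\beta L_\Psi\Delta/K$ with probability at least $1-e^{-K}$. Here $f=0$, and $\Omega$ is a ball or $\mathbb R^d$. Thus the $\ell_1$ penalty alone rules out acceleration.

(ii) We prove the same bound for a linear objective and one bilinear constraint, when $\Omega$ is a known polytope with exponentially many vertices. This extends the objective-oracle bound of [10] to randomized methods.

(iii) Both results hold for $K$ rounds of $Q$ parallel evaluations, in dimension $O(QK^2)$.

**Content.** Section 2 defines the oracle model and treats quadratic equations. Section 3 treats a single bilinear constraint. The appendix contains routine probabilistic estimates.

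## 2 A Lower Bound for Quadratic Equality Constraints

We construct a chain of hidden vectors $u_1,\dots,u_T$. We show that every nearly stationary point is correlated with $u_T$, and that a method advances by at most two links of the chain per round.

### 2.1 The oracle model

**Definition 2.1.** A *$(K,Q)$-method* knows $f,\Omega,\beta,L_\Psi,\Delta$ and the initial point $x^0=0$. In each of $K$ rounds it chooses $Q$ points of $\mathbb R^d$ and receives $\Psi$ and $\Psi'$ at these points. It then outputs $\hat x\in\Omega$. Its choices are Borel functions of a random seed and of the earlier answers, defined for all possible answers.

Computation between rounds is unrestricted. For quadratic $\Psi$ we have $\Psi''[v]=\Psi'(x+v)-\Psi'(x)$, so methods based on Hessian-vector products are covered. We regard $\hat x$ as the query of round $K+1$, and we set
$$T:=2K+3,\qquad N:=Q(K+1).$$

It suffices to treat one triple of parameters $(\beta_0,L_0,\Delta_0)$. Given another triple $(\beta,L_\Psi,\Delta)$, let
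$$\gamma:=\Delta/\Delta_0,\qquad \lambda^2:=\gamma\beta_0L_0/(\beta L_\Psi), \tag{4}$$
and replace $f,\Psi,\Omega$ by $\gamma f(\cdot/\lambda)$, $(\gamma\beta_0/\beta)\Psi(\cdot/\lambda)$, $\lambda\Omega$. The new gradient mapping at $\lambda x$ is $(\gamma/\lambda)G(x)$. Hence the ratio $\|G\|^2/(\beta L_\Psi\Delta)$ is unchanged.

We use three standard facts. The last two are checked in Appendix A. The norm of a tensor is its norm as a multilinear form.

- **(F1)** For every $\delta\in(0,1)$ there is $C_\delta$ such that, for every $M$, some matrix $B$ with at most $C_\delta M$ rows satisfies $(1-\delta)\|z\|\le|Bz|\le\|z\|$ for all $z\in\mathbb R^M$ [15].
- **(F2)** If $\mathcal W\in(\mathbb R^M)^{\otimes p}$ has independent standard normal entries and $p\in\{2,3\}$, then $\mathbb P(\|\mathcal W\|>(p+1)\sqrt M)\le e^{-M/2}$.
- **(F3)** If $u$ is uniform on $\{\pm M^{-1/2}\}^M$ and $P$ is an orthogonal projector of rank at most $N$, then $\mathbb E\exp(M\|Pu\|^2/4)\le2^{N/2}$.

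### 2.2 The hard instance

Let $\delta\in(0,1/4]$ be a small constant, to be fixed in Lemma 2.3. Put $\sigma:=\delta/4$ and $\theta:=0.9$, and take $B$ from (F1). Let $u_0\in\mathbb R^M$ be a fixed unit vector, and let $u_1,\dots,u_T$ be independent and uniform on $\{\pm M^{-1/2}\}^M$. For each pair $(j,h)$ with $1\le j\le T$ and $h\in\{j-1,j\}$, define
$$\mathcal A_{jh}:=u_j\otimes u_h\otimes u_h+\mathcal E_{jh},\qquad \mathcal E_{jh}:=\frac{\sigma}{\sqrt M}\mathcal W_{jh},$$
where the $\mathcal W_{jh}$ are independent standard Gaussian tensors. We view these tensors as bilinear maps:
$$\mathcal A_{jh}(a,b)=\langle u_h,a\rangle\langle u_h,b\rangle u_j+\mathcal E_{jh}(a,b).$$

The variable $x$ consists of $3T$ *blocks*. There is a vector $a_j\in\mathbb R^M$ for each $j$, and a slack vector $e_{jh}\in\mathbb R^{M+1}$ for each pair. Let $\bar e_{jh}$ denote the first $M$ entries of $e_{jh}$. We set $a_0:=u_0$, which is a constant, and
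$$t_j:=\langle u_j,a_j\rangle,\qquad R_{jh}(x):=a_j-\mathcal A_{jh}(a_h,a_h)+\delta\bar e_{jh}.$$
We take $f=0$ and $\beta=1$. The components of $\Psi$ are
$$BR_{j,j-1}(x),\qquad \theta BR_{jj}(x)\quad(1\le j\le T),\qquad \tfrac\theta2(\|b\|^2-1)\quad\text{for every block }b. \tag{5}$$
The set $\Omega$ is $\mathbb R^d$ or a closed ball about the origin of radius at least $13\sqrt T$.

The first group in (5) passes the signal from $a_{j-1}$ to $a_j$. The second distinguishes $u_j$ from $-u_j$. The third pushes the blocks away from the origin. The slack vectors absorb the noise at the solution.

**Lemma 2.1.** *Suppose that $\|\mathcal E_{jh}\|\le\delta$ for all pairs. Then $\Psi(x)=0$ has a solution in $\Omega$, $F(0)\le3T$, and (2) holds on $\mathbb R^d$ with $L_\Psi=6$.*

*Proof.* Take $a_j=u_j$ and $\bar e_{jh}=\mathcal E_{jh}(u_h,u_h)/\delta$, and choose the last entry of $e_{jh}$ to make it a unit vector. This point solves the system and has norm $\sqrt{3T}$.

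At $x=0$ only $R_{10}$ and the sphere constraints can be non-zero. Hence $F(0)\le1+\delta+1.35T\le3T$.

Each $a_h$ is the argument of at most two tensors, each of norm at most $5/4$. So a block $b$ contributes at most $(5+\theta)\|b-\hat b\|\|v_b\|$ to the left side of (2). Summing over the blocks and applying the Cauchy-Schwarz inequality gives $L_\Psi=6$. ∎

### 2.3 Stationary points of the penalized problem

We begin with the stationarity condition for one block in the limit $\delta=0$.

**Lemma 2.2.** *Let $u,a$ be vectors with $\|u\|=1$, and put $t:=\langle u,a\rangle$. Let $s\in[0.98,1.03]$ and $\mu^+\in[-1,1]$. Let $\zeta$ and $\zeta'$ be subgradients of $\|\cdot\|$ at $a-su$ and at $a-t^2u$, and let $\alpha$ be a subgradient of the absolute value at $\|a\|^2-1$. Put $\mu:=\langle u,\zeta\rangle$ and $\mu':=\langle u,\zeta'\rangle$, and assume that*
$$\theta\alpha a+\zeta+\theta\zeta'=2t(\mu^++\theta\mu')u. \tag{6}$$
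*Then the following statements hold:*

(a) *If $t<1$, then $t\ge s$ and $\mu=t(2.7+2\mu^+)-0.9$.*

(b) *If $t>1$, then $t\le s$ and $\mu=0.9-t(2.7-2\mu^+)$.*

*Proof.* Suppose that $a\ne tu$. The component of (6) orthogonal to $u$ gives
$$\theta\alpha+\frac1{\|a-su\|}+\frac\theta{\|a-t^2u\|}=0.$$
Then $\alpha<0$, so $\|a\|\le1$. The left side is therefore at least $-0.9+1/2.03+0.45>0$, a contradiction.

Hence $a=tu$, and (6) becomes
$$\mu=2t\mu^++\theta(2t-1)\mu'-\theta\alpha t. \tag{7}$$
Moreover, $\mu=-1$ if $t<s$, and $\mu=1$ if $t>s$.

If $t=0$, then (7) gives $\mu\ge-0.9$. If $t<0$, then $\mu'=-1$, and (7) gives $\mu\ge0.9-0.2|t|+0.9\alpha|t|$. This is at least $-0.2$, because $\alpha=1$ when $|t|>1$. Both cases contradict $\mu=-1$, so $t>0$.

If $0<t<1$, then $\mu'=1$ and $\alpha=-1$, and (7) is the formula in (a). It shows that $\mu>-1$, so $t\ge s$. If $t>1$, then $\mu'=-1$ and $\alpha=1$, and (7) is the formula in (b). It shows that $\mu<1$, so $t\le s$. ∎

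The next lemma shows that errors do not accumulate along the chain.

**Lemma 2.3.** *There is an absolute constant $\delta\in(0,1/4]$ with the following property, for all $M$ and $T$. If $\|\mathcal E_{jh}\|\le\delta$ for all pairs, and $x\in\Omega$ satisfies $\|G(x)\|\le\delta$, then $\|a_j\|\le6$ and $|t_j-1|\le0.01$ for all $j$.*

*Proof.* All constants in $O(\cdot)$ are absolute. Let $y:=V(x)$, so that $\|y-x\|\le\delta$. The optimality condition of the subproblem reads
$$G(x)=\Psi'(x)^\top\xi+\nu y,\qquad \xi\in\partial|\cdot|\big(\Psi(x)+\Psi'(x)(y-x)\big), \tag{8}$$
where $\nu\ge0$, and $\nu=0$ if $y$ is interior to $\Omega$.

Let $\alpha_b$ be the entry of $\xi$ for the sphere constraint of block $b$. It is a subgradient of the absolute value at $\|b\|^2-1+2\langle b,y_b-b\rangle$. In particular,
$$\|b\|\ge2\quad\Longrightarrow\quad\alpha_b=1\ \text{ and }\ \langle y_b,b\rangle\ge0. \tag{9}$$
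Let $\xi_{jh}$ be the part of $\xi$ for the pair $(j,h)$. Put $\zeta_{jh}:=B^\top\xi_{jh}$ and $\tilde R_{jh}:=R_{jh}(x)+R_{jh}'(x)(y-x)$. By (F1),
$$\|\zeta_{jh}\|\le1,\qquad\langle\zeta_{jh},\tilde R_{jh}\rangle=|B\tilde R_{jh}|\ge(1-\delta)\|\tilde R_{jh}\|. \tag{10}$$

*Step 1: all blocks are bounded.* Suppose that a slack block $e$ has norm at least $2$. Take the inner product of the corresponding block of (8) with $e/\|e\|$. By (9) we obtain $\delta\ge2\theta-\delta$, which is false. Thus all slack blocks have norm less than $2$, and
$$\tilde R_{jh}=a_j-t_h^2u_j+O\big(\delta(1+\|a_h\|^2)\big). \tag{11}$$

Write $\zeta_j:=\zeta_{j,j-1}$, $\zeta_j':=\zeta_{jj}$ and $\alpha_j:=\alpha_{a_j}$. Put $\mu_j:=\langle u_j,\zeta_j\rangle$, $\mu_j':=\langle u_j,\zeta_j'\rangle$ and $\mu_{T+1}:=0$. The $a_j$-block of (8) gives
$$\theta\alpha_ja_j+\zeta_j+\theta\zeta_j'-2t_j(\mu_{j+1}+\theta\mu_j')u_j+\nu y_{a_j}=O\big(\delta(1+\|a_j\|)\big). \tag{12}$$

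Suppose that $\varrho:=\|a_j\|\ge6$. By (10) and (11),
$$\langle\zeta_j',a_j\rangle-2t_j^2\mu_j'=2\langle\zeta_j',a_j-t_j^2u_j\rangle-\langle\zeta_j',a_j\rangle\ge2t_j^2-3\varrho-O(\delta\varrho^2).$$
Take the inner product of (12) with $a_j$, and use (9) and $t_j^2\le\varrho^2$. We obtain
$$O(\delta\varrho^2)\ge\theta\varrho^2-\varrho+\theta(2t_j^2-3\varrho)-2t_j^2\ge0.7\varrho^2-3.7\varrho\ge\varrho^2/12.$$
This is impossible for small $\delta$. Hence $\|a_j\|\le6$ for all $j$. It follows that $\|y\|\le7\sqrt{3T}<13\sqrt T$, so $\nu=0$.

*Step 2: passage to the limit.* By Step 1, the error in (12) is $O(\delta)$. We also have
$$\langle\zeta_{jh},a_j-t_h^2u_j\rangle\ge\|a_j-t_h^2u_j\|-O(\delta),\qquad\alpha_j(\|a_j\|^2-1)\ge\big|\|a_j\|^2-1\big|-O(\delta). \tag{13}$$

Suppose that the lemma fails along a sequence $\delta\to0$, in which $M$, $T$ and all data may vary. In each counterexample let $j$ be the first index with $|t_j-1|>0.01$, and recall that $t_0=1$. After passing to a subsequence, either always $j=1$ or always $j\ge2$.

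For $l\in\{j-1,j\}$ with $l\ge1$, embed the span of $u_l,a_l,\zeta_l,\zeta_l'$ isometrically in $\mathbb R^4$. These vectors and the scalars $\alpha_l,t_{l-1},\mu_{l+1}$ are bounded, so they converge along a further subsequence. We keep the same names for the limits. By (12) and (13), the limits satisfy the hypotheses of Lemma 2.2 with $s=t_{l-1}^2$ and $\mu^+=\mu_{l+1}$. They also satisfy $|t_{j-1}-1|\le0.01\le|t_j-1|$.

If $t_j<1$, then Lemma 2.2(a) gives $0.98\le t_{j-1}^2\le t_j<1$. Hence $t_{j-1}<1$ and $j\ge2$. Applying (a) to both blocks, we obtain
$$\mu_j\ge0.98\cdot0.7-0.9>-0.22,\qquad\mu_{j-1}\ge0.99\cdot2.26-0.9>1.$$
If $t_j>1$, then Lemma 2.2(b) gives $t_{j-1}>1$, so again $j\ge2$. Applying (b) to both blocks, we obtain $\mu_j\le0.2$ and $\mu_{j-1}\le0.9-2.3<-1$. Both cases contradict $|\mu_{j-1}|\le1$. ∎

For the rest of this section, $\delta$ is this constant.

### 2.4 Analysis of the information revealed by the oracle

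Consider an observer of a random vector $Z$ in a Euclidean space. The observer chooses finitely many nested subspaces, each as a function of the projections of $Z$ onto the earlier ones. The list $Y$ of observed projections is the *transcript*. We write $\Pi=\Pi(Y)$ for the projector onto the last subspace.

**Lemma 2.4.** *Let $Z=S(\omega)+W$, where $\omega=(\omega_0,\omega_1)$, the vector $W$ is standard Gaussian, and $\omega_0,\omega_1,W$ are independent. Let $\mathsf G$ be an event determined by $(Y,\omega)$, and let $\mathsf B$ be an event determined by $(Y,\omega_0)$. Put $\omega':=(\omega_0,\omega_1')$, where $\omega_1'$ is an independent copy of $\omega_1$. Assume that:*

(a) *For every fixed $Y$, the probability of $\mathsf B$ over $\omega_0$ is at most $p$.*

(b) *Whenever $(Y,\omega)$ and $(Y,\omega')$ both belong to $\mathsf G$, we have $\langle\Pi S(\omega),S(\omega')\rangle\le\Gamma(\omega,\omega')$.*

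*Then $\mathbb P(\mathsf G\cap\mathsf B)^2\le p\,\mathbb E\,e^{\Gamma(\omega,\omega')}$.*

*Proof.* Let $\mathbb P_S$ be the law of $Y$ when $Z=S+W$ with $S$ fixed. Given the earlier observations, the unobserved component of $W$ is standard Gaussian. So each new increment of the transcript is Gaussian with identity covariance on its subspace, and its mean is the projection of $S$. Multiplying the density ratios of the increments gives
$$\Lambda_S:=\frac{d\mathbb P_S}{d\mathbb P_0}=\exp\Big(\langle\Pi Z,S\rangle-\tfrac12\|\Pi S\|^2\Big).$$
In particular, $\Lambda_S\Lambda_{S'}=\Lambda_{S+S'}e^{\langle\Pi S,S'\rangle}$ and $\mathbb E_0\Lambda_{S+S'}=1$.

With $Y\sim\mathbb P_0$ independent of $\omega$, we have
$$\mathbb P(\mathsf G\cap\mathsf B)=\mathbb E_0\mathbb E_{\omega_0}\big[1_{\mathsf B}\,\mathbb E_{\omega_1}(1_{\mathsf G}\Lambda_{S(\omega)})\big].$$
By the Cauchy-Schwarz inequality and (a), the square of this quantity is at most
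$$p\;\mathbb E_{\omega,\omega'}\mathbb E_0\big[1_{\mathsf G}(Y,\omega)\,1_{\mathsf G}(Y,\omega')\,\Lambda_{S(\omega)}\Lambda_{S(\omega')}\big].$$
By (b), the inner expectation is at most $e^{\Gamma(\omega,\omega')}$. ∎

Let $U_j^k$ be the span of the $a_j$-blocks of all queries in rounds $1,\dots,k$, and let $P_j^k$ be its projector. Its dimension is at most $N$. Given $r>0$, we call round $k$ *blind* if
$$\|P_j^ku_j\|^2\le r\qquad\text{for all }j>2k.$$
Round $0$ is blind, since $U_j^0=\{0\}$. In this section we take
$$m:=\lceil128/\sigma^2\rceil,\qquad r:=\sigma^4/(368m),$$
and we assume that $m$ divides $M$.

**Lemma 2.5.** *For every $(K,Q)$-method applied to (5), the probability that round $K+1$ is not blind is at most*
$$(K+1)\,T\,m\;2^{(N+3)/4}e^{-Mr/(16m)}.$$

*Proof.* We condition on the seed. Split the $M$ coordinates into $m$ groups of equal size. Let $U_{i,l}^k$ be the image of $U_i^k$ under the coordinate projection onto group $l$, and let $P_{i,l}^k$ be its projector. Since $U_i^k\subseteq\bigoplus_lU_{i,l}^k$, we have $\|P_i^ku_i\|^2\le\sum_l\|P_{i,l}^ku_i\|^2$.

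If round $K+1$ is not blind, let $k$ be the first round that is not blind. Then, for some $i>2k$ and some $l$, both of the events
$$\mathsf G:=\{\text{round }k-1\text{ is blind}\},\qquad\mathsf B:=\{\|P_{i,l}^ku_i\|^2>r/m\}$$
occur. We fix $(k,i,l)$ and bound $\mathbb P(\mathsf G\cap\mathsf B)$ using Lemma 2.4.

*The observer.* Let $I:=\{i-1,i,i+1\}\cap\{1,\dots,T\}$. Call a pair $(j,h)$ *local* if $j\in I$ or $h\in I$. There are at most seven local pairs, and each has $h\ge i-2>2(k-1)$.

Condition on all $u_j$ with $j\notin I$ and on the noise of all non-local pairs. This fixes the non-local tensors. Let $Z$ be the list of the local tensors $(\sqrt M/\sigma)\mathcal A_{jh}$. Let $\omega_0$ be the entries of $u_i$ in group $l$, and let $\omega_1$ be all other entries of $(u_j)_{j\in I}$. Then $Z=S(\omega)+W$, where $S(\omega)$ lists the tensors $(\sqrt M/\sigma)\,u_j\otimes u_h\otimes u_h$.

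The answer at $x$ depends on $\mathcal A_{jh}$ only through $\mathcal A_{jh}(a_h,\cdot)$ and $\mathcal A_{jh}(\cdot,a_h)$. So the answers up to round $k'$ are determined by the images of the local tensors under the projectors
$$\mathrm{Id}\otimes\big(\mathrm{Id}\otimes\mathrm{Id}-(\mathrm{Id}-P_h^{k'})\otimes(\mathrm{Id}-P_h^{k'})\big). \tag{14}$$
Let $Y$ be the transcript of these projections for $k'\le k-1$. It determines all queries up to and including round $k$. By (F3) and Markov's inequality, assumption (a) holds with
$$p=2^{N/2}e^{-Mr/(4m)}.$$

*The second moment.* Let $u_j'$ be the vectors given by $\omega'$, with $u_j'=u_j$ for $j\notin I$. Put $\rho_j:=\langle u_j,u_j'\rangle$ and $\pi_h:=\langle P_h^{k-1}u_h,u_h'\rangle$. Set $\rho_{T+1}:=0$.

If $\mathsf G$ holds for both $\omega$ and $\omega'$, then $|\pi_h|\le r$ for every local pair. By (14), such a pair contributes
$$\rho_j\big[\rho_h^2-(\rho_h-\pi_h)^2\big]\le2r|\rho_j\rho_h|+r^2$$
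to $(\sigma^2/M)\langle\Pi S(\omega),S(\omega')\rangle$.

Over the pairs with both indices in $I$, the terms $2r|\rho_j\rho_h|$ sum to at most $4r(\rho_{i-1}^2+\rho_i^2+\rho_{i+1}^2)$. For each of the at most two other local pairs we use
$$2r|\rho_{i\pm1}|\le\frac{\sigma^2}{8}\rho_{i\pm1}^2+\frac{8r^2}{\sigma^2}.$$
The vectors $u_i$ and $u_i'$ agree on group $l$. Hence $\rho_i=1/m+\tilde\rho$, where $\tilde\rho$ is their inner product over the other groups, and $\rho_i^2\le2/m^2+2\tilde\rho^2$.

Since $r\le\sigma^2/32$ and $\sigma\le1$, assumption (b) holds with
$$\Gamma=\frac M4\big(\rho_{i-1}^2+\tilde\rho^2+\rho_{i+1}^2\big)+M\Big(\frac{8r}{\sigma^2m^2}+\frac{23r^2}{\sigma^4}\Big).$$
By the choice of $m$ and $r$, the last term is at most $Mr/(8m)$. The variables $\rho_{i-1},\tilde\rho,\rho_{i+1}$ are independent. By (F3) with rank one, each of them satisfies $\mathbb E\,e^{M\rho^2/4}\le\sqrt2$. Lemma 2.4 now gives
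$$\mathbb P(\mathsf G\cap\mathsf B)^2\le2^{(N+3)/2}e^{-Mr/(8m)}.$$
A union bound over $(k,i,l)$ completes the proof. ∎

### 2.5 The global lower bound

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $K,Q\ge1$ be integers and let $\beta,L_\Psi,\Delta>0$. Then there are $d,n\le CQK^2$ and a random quadratic map $\Psi:\mathbb R^d\to\mathbb R^n$ such that the statements below hold for $f=0$, when $\Omega$ is $\mathbb R^d$ or a closed ball about the origin of radius at least $19\sqrt{\Delta/(\beta L_\Psi)}$.*

(a) *Every realization satisfies (2) on $\mathbb R^d$, has a zero in $\Omega$, and satisfies $F(0)\le\Delta$.*

(b) *For every $(K,Q)$-method, with probability at least $1-e^{-K}$,*
$$\|G(\hat x)\|^2\ge c\,\frac{\beta L_\Psi\Delta}{K}.$$

*Proof.* By (4) we may take $(\beta,L_\Psi,\Delta)=(1,6,3T)$. For these values $19\sqrt{\Delta/(\beta L_\Psi)}\ge13\sqrt T$, and the condition on the radius is preserved by (4).

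Let $M:=C_1N$, where $C_1$ is a large constant divisible by $m$. Then $d$ and $n$ are $O(TM)=O(QK^2)$. By (F2), the event that $\|\mathcal E_{jh}\|\le\delta$ for all pairs has probability at least $1-2Te^{-M/2}\ge1/2$. Let $\Psi$ be the map (5) conditioned on this event. Statement (a) follows from Lemma 2.1.

The conditioning at most doubles the bound of Lemma 2.5. Since $K+1\le N$ and $T\le3N$, the doubled bound is at most $e^{-K}$ when $C_1$ is large enough.

Suppose that round $K+1$ is blind. Since $T>2(K+1)$, the output satisfies $|t_T|\le\sqrt r\,\|a_T\|$. If $\|G(\hat x)\|\le\delta$, then Lemma 2.3 gives $0.99\le6\sqrt r$, which is false. Hence $\|G(\hat x)\|>\delta$. Finally, $\beta L_\Psi\Delta=18T\le90K$, so (b) holds with $c=\delta^2/90$. ∎

By averaging, each method fails with the same probability on some fixed instance. Together with (3), this determines the dimension-free complexity of feasible quadratic systems. When $\varepsilon^2\le\beta L_\Psi\Delta$, reaching $\|G\|\le\varepsilon$ with probability $1/2$ takes $\Theta(\beta L_\Psi\Delta/\varepsilon^2)$ evaluations in the worst case.

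## 3 A Case Study: One Bilinear Constraint

Theorem 2.1 uses many constraints and a simple set $\Omega$. We now show that one constraint suffices if $\Omega$ may be a general polytope. We use strong noise, and we choose $\Omega$ so that this noise has little effect on it.

### 3.1 Problem settings

In this section $\delta:=1/100$ and $r:=\delta^2/512$.

**Lemma 3.1.** *For all sufficiently large $M$ there is a set $\mathcal C$ of $\lceil e^{rM}\rceil$ unit vectors in $\mathbb R^M$ such that:*

(a) *$|\langle v,v'\rangle|\le\delta$ for all distinct $v,v'\in\mathcal C$.*

(b) *For every $N$ and every orthogonal projector $P$ of rank at most $N$, the fraction of $v\in\mathcal C$ with $\|Pv\|^2>r$ is at most $2^{N/2+1}e^{-rM/4}$.*

The proof is given in Appendix B.

Let $D:=\operatorname{conv}(\mathcal C\cup\{0\})$, and let $u_1,\dots,u_T$ be independent and uniform on $\mathcal C$. For $1\le j<T$, put
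$$A_j:=u_{j+1}u_j^\top+E_j,\qquad E_j:=8W_j/\sqrt M,$$
where the $W_j$ are independent standard Gaussian matrices. For $a=(a_1,\dots,a_T)$ define
$$q(a):=-\langle u_1,a_1\rangle-\sum_{j=1}^{T-1}a_{j+1}^\top A_ja_j.$$
Our instance of (1) is
$$x=(a,z),\qquad f(x)=z,\qquad\Psi(x)=q(a)-z,\qquad\Omega=D^T\times[-3T,3T],\qquad\beta=2. \tag{15}$$
Apart from linear terms, $\Psi$ is bilinear in the odd and the even blocks.

We call the noise *admissible* if $\|E_j\|\le24$ and $|v'^\top E_jv|\le\delta$ for all $j$ and all $v,v'\in\mathcal C$. The second bound then holds for all $v,v'\in D$. By (F2) and the Gaussian tail bound, admissibility fails with probability at most $Te^{-M/2}+8Te^{-M\delta^2/256}$.

For admissible noise, (2) holds with $L_\Psi=50$, and $|q|\le2T$ on $D^T$. The origin is feasible. Moreover, $F(a,z)\ge q(a)+|q(a)-z|$, with equality at feasible points. So the minimizers of $F$ on $\Omega$ are exactly the solutions of (1), and we may take $\Delta=2T$.

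### 3.2 The lower bound

As before, put $t_j:=\langle u_j,a_j\rangle$, and let $t_0:=1$ and $t_{T+1}:=0$. We write $\mathcal N$ for the normal cone of convex analysis.

**Lemma 3.2.** *Suppose that the noise is admissible, $x=(a,z)\in\Omega$, and $t_T\le1/2$. Then*
$$\operatorname{dist}\big(0,\nabla q(a)+\mathcal N_{D^T}(a)\big)\ge1/10\qquad\text{and}\qquad\|G(x)\|>1/20.$$

*Proof.* Let $j$ be the first index with $t_j\le1/2$. Then $t_{j-1}>1/2$, and $t_{j+1}\ge-\delta$ by Lemma 3.1(a). For every $b_j\in D$ with $\|b_j-a_j\|\le\delta$, we have
$$\langle\nabla_jq(a),u_j-b_j\rangle\le-(t_{j-1}+t_{j+1})(1-\langle u_j,b_j\rangle)+4\delta\le-(\tfrac12-\delta)^2+4\delta\le-\tfrac15. \tag{16}$$
With $b_j=a_j$ this proves the first claim, because $u_j\in D$ and $\|u_j-a_j\|\le2$.

Now suppose that $\|G(x)\|\le1/20$, and let $y=(b,z^+):=V(x)$. Then $\|y-x\|\le1/2000$. The optimality condition is
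$$\big\langle(\xi\nabla q(a),\,1-\xi)-G(x),\ \tilde x-y\big\rangle\ge0\qquad\forall\tilde x\in\Omega, \tag{17}$$
where $\xi/2$ is a subgradient of the absolute value at $q(a)+\langle\nabla q(a),b-a\rangle-z^+$.

If $z^+>-3T$, we may decrease the last coordinate of $y$, and (17) gives $\xi\ge0.95$. If $z^+=-3T$, the linearized constraint is at least $q(b)-25\|b-a\|^2+3T>0$, so $\xi=2$.

Let $\tilde x$ be $y$ with $b_j$ replaced by $u_j$. Then (16) and (17) give $0\le-0.95/5+2/20<0$, a contradiction. ∎

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following statements hold for all integers $K,Q\ge1$ and all $\beta,L_\Psi,\Delta>0$.*

(a) *There are a linear function $f$, a polytope $\Omega\subset\mathbb R^d$ with $d\le CQK^2$, and a random scalar constraint $\Psi$ that is bilinear up to linear terms, with the following properties. Every realization satisfies (2) and $F(0)-\min_\Omega F\le\Delta$. The origin is feasible, and the minimizers of $F$ on $\Omega$ are the solutions of (1). For every $(K,Q)$-method, $\|G(\hat x)\|^2\ge c\beta L_\Psi\Delta/K$ with probability at least $1-e^{-K}$.*

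(b) *There are a polytope $X\subset\mathbb R^d$ with $0\in X$ and $d\le CQK^2$, and a random quadratic function $q$ with $\|\nabla^2q\|\le L_\Psi$ and $q(0)-\min_Xq\le\Delta$, with the following property. Every randomized method that knows $X$ and makes $K$ rounds of $Q$ evaluations of $(q,\nabla q)$ returns, with probability at least $1-e^{-K}$, a point $\hat a\in X$ with*
$$\operatorname{dist}\big(0,\nabla q(\hat a)+\mathcal N_X(\hat a)\big)^2\ge c\,\frac{L_\Psi\Delta}{K}.$$

*Proof.* We use the instance (15), and we define blind rounds as in Section 2.4 with the present value of $r$. Fix a round $k\le K+1$ and an index $i>2k$. Condition on the seed, on all $u_j$ with $j\ne i$, and on all $W_j$ with $j\notin\{i-1,i\}$.

We apply Lemma 2.4 with $\omega_0=u_i$, a constant $\omega_1$, and $Z=(\sqrt M/8)(A_{i-1},A_i)$. The matrix $A_i$ is omitted if $i=T$. The answers up to round $k'$ are determined by the projections
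$$A_j-(\mathrm{Id}-P_{j+1}^{k'})A_j(\mathrm{Id}-P_j^{k'}),$$
and $Y$ is their transcript for $k'\le k-1$. Let $\mathsf G$ be the event that round $k-1$ is blind, and let $\mathsf B:=\{\|P_i^ku_i\|^2>r\}$.

By Lemma 3.1(b), we may take $p=2^{N/2+1}e^{-rM/4}$. On $\mathsf G$, the projection of $u_{j+1}u_j^\top$ has squared Frobenius norm at most $2r$ for $j\in\{i-1,i\}$. So we may take $\Gamma=4rM/64$. Therefore
$$\mathbb P(\mathsf G\cap\mathsf B)^2\le2^{N/2+1}e^{-3rM/16}.$$

Let $M=C_1N$ with $C_1$ large. We sum over $(k,i)$ and condition on admissibility, which has probability at least $1/2$. It follows that round $K+1$ is blind with probability at least $1-e^{-K}$. In that case the output has $t_T\le\sqrt r<1/2$, and Lemma 3.2 applies.

Since $\beta L_\Psi\Delta=200T\le1000K$, statement (a) follows from (4). An evaluation of $(q,\nabla q)$ carries the same information as an evaluation of $(\Psi,\Psi')$. Hence statement (b) follows from the first claim of Lemma 3.2, after rescaling $q$ and $X=D^T$. ∎

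## 4 Conclusion

Up to a constant factor, the global rate of the penalty-based GN algorithm in [1] is the best dimension-free guarantee obtainable from values and Jacobians. This remains true for quadratic constraints, for randomized methods, and for methods that use Hessian-vector products. For feasible quadratic systems the bound holds without any inequality constraints.

Our results concern worst-case instances in an oracle model. They do not cover methods that read the coefficients of $\Psi$ directly, and the instances are not power networks. The constants in Theorem 2.1 come from a compactness argument and are not explicit. Finally, a lower bound of $K$ evaluations on quadratic data requires dimension at least of order $K$, while our instances have dimension of order $K^2$. We do not know the complexity between these two regimes.

## Appendix

### A The proofs of (F2) and (F3)

For $\rho_1,\dots,\rho_p\in[-1,1]$ we have $1-\prod_i\rho_i\le\sum_i(1-\rho_i)$. Both sides are affine in each variable, so it suffices to check the vertices of the cube, where the inequality is clear.

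Consider the process $\langle\mathcal W,v_1\otimes\dots\otimes v_p\rangle$ indexed by unit vectors. By this inequality, its increments are dominated by those of $\sum_i\langle g_i,v_i\rangle$, where the $g_i$ are independent standard Gaussian vectors. The Sudakov-Fernique inequality gives $\mathbb E\|\mathcal W\|\le p\sqrt M$. The norm is a $1$-Lipschitz function of the entries, so Gaussian concentration gives (F2).

For (F3), let $g$ be a standard Gaussian vector. Using $\cosh s\le e^{s^2/2}$, we obtain
$$\mathbb E_u\,e^{M\|Pu\|^2/4}=\mathbb E_g\mathbb E_u\,e^{\sqrt{M/2}\,\langle Pg,u\rangle}\le\mathbb E_g\,e^{\|Pg\|^2/4}\le2^{N/2}.\qquad∎$$

### B The proof of Lemma 3.1

Draw $J:=\lceil e^{rM}\rceil$ vectors independently and uniformly from $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality, some two of them have an inner product exceeding $\delta$ in absolute value with probability at most $J^2e^{-M\delta^2/2}$. This tends to zero as $M\to\infty$.

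Each set $\{v:v^\top Pv>r\}$ is the preimage of a half-space under $v\mapsto vv^\top$. So this family of sets has VC dimension at most $M^2+1$. For a family of VC dimension $w$, the expected maximal difference between the empirical and the true probabilities over $J$ samples is $O(\sqrt{w/J})$ [16, Section 8.3]. Here this is $O(Me^{-rM/2})$. By Markov's inequality, the maximal difference is at most $e^{-rM/4}$ with probability tending to one.

By (F3), the true probability of $\|Pv\|^2>r$ is at most $2^{N/2}e^{-rM/4}$. Hence, for large $M$, some sample satisfies both (a) and (b). ∎
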